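# The complexity of iterated sparse tilting of valid inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse tilting, introduced by Chen and Luedtke, changes at most $K$ coefficients of a valid inequality for a mixed-binary set and justifies the change by solving $2^K$ linear programs. We ask which inequalities can be reached by repeating this operation on a fixed relaxation. For $K=1$, they are exactly the disjunctive cuts of branch-and-bound trees in which every branching has a leaf child. They can be recognized in polynomial time, and separating them is NP-complete. For every $K\ge2$, recognition and separation are undecidable, and no algorithm can approximate the resulting bound. This holds even for pure binary programs with a fixed number of variables. For the epigraph of a function that is finite on the unit cube, separation remains undecidable, but the bound can be approximated, and doing so is PSPACE-complete.

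**Keywords:** Disjunctive cuts · Tilting · Sparsity · Closures · Undecidability

## 1 Introduction

We consider valid inequalities for the set
$$E=\{(\theta,x)\in\mathbb R\times\{0,1\}^n:\theta\ge Q(x)\},\tag{1}$$
where $Q:[0,1]^n\to\mathbb R\cup\{+\infty\}$ is the value function of a rational linear program (LP) with $x$ in its right-hand side. Such sets arise in Benders decomposition. They also cover pure binary programs, where $Q$ is zero on a polytope and $+\infty$ elsewhere.

Chen and Luedtke [6] generate cuts for $E$ by enumerating the values of a small set $I$ of variables. In [6, §5] they extend the method to *$I$-sparse tilting*, which changes only the constant term and the coefficients in $I$ of a known valid inequality. On each of the $2^{|I|}$ disjunctive terms, the new inequality must follow either from the LP relaxation or from the old inequality. They point out that the operation can be repeated with different sets $I$. The old inequality then carries information from step to step, although the LPs never grow. We study what this repetition can achieve.

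Changing coefficients one after another is a classical idea. It underlies sequential lifting [17], its LP-based variants [9], and the coefficient strengthening of Andersen and Pochet [1], which is the closest predecessor of the case $|I|=1$. Recent applications include [5, 20], and [5] notes that the outcome can depend on the order of the variables. Tilting with an integer programming oracle produces facets [7, 11], whereas sparse tilting uses only LPs. We know of no earlier analysis of the family of inequalities it generates.

Results on related procedures do not suggest undecidability. Separating Chvátal–Gomory cuts and split cuts is NP-hard but decidable [4, 10]. Lift-and-project reaches the integer hull in $n$ rounds when its cuts are added to the relaxation [3]. Cutting-plane proofs can refute any unsatisfiable formula while storing five inequalities at a time [12]. Iterated tilting stores one inequality, and its behavior turns out to be very different.

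In §2 we define the family $\mathcal T_K$ of inequalities reachable with $|I|\le K$. In §3 we characterize $\mathcal T_1$, show that $n$ tiltings always suffice, and determine the complexity of recognition and separation. Our main result is in §4: for each $K\ge2$, sequences of tiltings simulate counter machines. As a result, there is a fixed dimension in which recognition, separation and approximate optimization are all impossible, even though the binary programs themselves can be solved by checking a constant number of points. In §5 we show that approximation becomes possible, and PSPACE-complete, when $Q$ is finite on the cube. We conclude in §6.

## 2 Iterated $I$-sparse tilting

Let $C=[0,1]^n$, and let $E^Q=\{(\theta,x)\in\mathbb R\times C:\theta\ge Q(x)\}$, which we assume is nonempty. We identify the inequality $\theta\ge\ell(x)$ with the affine function $\ell$, and call $\ell$ *valid* if the inequality holds on $E$. All faces below are nonempty. The *$I$-faces* of $C$ are the sets $\{x\in C:x_I=\chi\}$ for $\chi\in\{0,1\}^I$. A face $F$ *certifies* $\ell$ if $\ell\le Q$ on $F$. This can be tested with one LP.

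**Definition 1** ([6]). An affine function $\ell'$ is an *$I$-sparse tilting* of $\ell$ if the following two conditions hold:

1. $\ell'-\ell$ depends only on $x_I$;
2. every $I$-face on which $\ell'>\ell$ certifies $\ell'$.

In [6] this condition is stated for inequalities $\alpha^Tx+\beta^Ty\le\gamma$ with continuous variables $y$. Since $\beta$ never changes, setting $\theta=-\beta^Ty$ and projecting gives the form above.

**Definition 2.** A *$K$-derivation* of length $N$ is a sequence $\ell_0,\dots,\ell_N$ in which $\ell_0\le Q$ on $C$ and each later member is an $I$-sparse tilting of its predecessor for some $I$ with $|I|\le K$. We write $\mathcal T_K$ for the set of last members of $K$-derivations, and
$$g_K(x)=\sup\{\ell(x):\ell\in\mathcal T_K\}.$$

The *recognition* problem asks whether a given $\ell$ is in $\mathcal T_K$. The *separation* problem asks whether $g_K(\hat x)>\hat\theta$ for a given point $(\hat\theta,\hat x)$.

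By induction, every member of a derivation is valid. An $I$-sparse tilting is also a $J$-sparse tilting for every $J\supseteq I$, so we assume $n\ge K$ and $|I|=K$ throughout.

When $Q$ is zero on a polytope $P\subseteq C$ and $+\infty$ elsewhere, we speak of derivations *for $P$*. The derived inequalities then read $\ell(x)\le0$, and a positive multiple of a derivation is again a derivation. The *$K$-tilting closure* of $P$ is $\{x\in C:\ell(x)\le0\text{ for all }\ell\in\mathcal T_K\}$.

*Example 1.* Let $P=\{x\in C:x_i+x_j\le1\text{ for }i\ne j\}$. The facet $x_k=1$ certifies $x_1+\dots+x_k-1$, so this function is a $\{k\}$-sparse tilting of $x_1+\dots+x_{k-1}-1$. The clique inequality therefore belongs to $\mathcal T_1$, by the usual lifting argument. It is not implied by level $n-3$ of the Sherali–Adams hierarchy [15].

*Remark 1.* Prescribing the starting inequality $\ell_0\le Q$ does not change $\mathcal T_K$. To reach any other $\ell\le Q$, make the constant term very negative, change the coefficients one at a time, and then raise the constant term. Every face certifies every function in this sequence.

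We use two facts about polyhedra. First, the convex hull of a union of polytopes has an extended formulation of size polynomial in their descriptions [2]. Second, if $E^Q=\operatorname{conv}(G)+\mathbb R_+(1,0)$, then
$$F\text{ certifies }\ell\iff \ell(x)\le\theta\ \text{ for all }(\theta,x)\in G\text{ with }x\in F.\tag{2}$$
This holds because a convex combination of points of $C$ lies in the face $F$ only if all points with positive weight do.

## 3 Tilting one coefficient at a time

A *caterpillar* is the branch-and-bound tree given by an ordering $i_1,\dots,i_n$ of $[n]$ and a vertex $v$ of $C$. Its *leaves* are $\{v\}$ and the faces
$$L_k=\{x\in C:x_{i_j}=v_{i_j}\text{ for }j<k,\ x_{i_k}=1-v_{i_k}\},\qquad k\in[n].$$
Up to complementing variables, these are the skewed $1$-trees of Cornuéjols and Dubey [8].

**Theorem 1.** *The following are equivalent for an affine function $\ell$:*

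1. *$\ell\in\mathcal T_1$;*
2. *every face of $C$ certifies $\ell$ or has a facet that certifies $\ell$;*
3. *all leaves of some caterpillar certify $\ell$;*
4. *$\ell$ has a $1$-derivation of length $n$.*

*These conditions can be tested by solving $O(n^2)$ LPs.*

*Proof.* $1\Rightarrow2$. Let $\ell_0,\dots,\ell_N=\ell$ be a $1$-derivation, and suppose neither $F$ nor any facet of $F$ certifies $\ell$. We show by backward induction that $\ell_k\ge\ell$ on $F$.

Assume this for some $k\ge1$, and let step $k$ use $I=\{i\}$. An $\{i\}$-face that meets $F$ contains $F$ or a facet of $F$, so it does not certify $\ell_k$. Hence $\ell_{k-1}\ge\ell_k$ on it. These faces cover the vertices of $F$, which completes the induction. Now $\ell\le\ell_0\le Q$ on $F$, a contradiction.

$2\Rightarrow3$. Start with $F=C$. While $F$ is not a vertex, choose any facet of $F$ that certifies $\ell$, make it a leaf, and replace $F$ by the opposite facet. By condition 2, a choice is always available and the final vertex certifies $\ell$.

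$3\Rightarrow4$. Take a finite set $G$ as in (2), and define the following functions, which are affine on $C$:
$$\ell^{(k)}(x)=\ell(x)-M\sum_{j\le k}|x_{i_j}-v_{i_j}|,\qquad k=0,\dots,n.$$
Choose $M>0$ so large that each $\ell^{(k)}$ is satisfied by every point of $G$ at which its sum is positive. For $k=n$, the remaining points have $x=v$, so $\ell^{(n)}\le Q$.

The only $\{i_k\}$-face on which $\ell^{(k-1)}>\ell^{(k)}$ is $x_{i_k}=1-v_{i_k}$. On this face, the sum in $\ell^{(k-1)}$ vanishes only on $L_k$, where $\ell^{(k-1)}=\ell\le Q$. By (2), the face certifies $\ell^{(k-1)}$. Thus $\ell^{(n)},\dots,\ell^{(0)}$ is a $1$-derivation.

The implication $4\Rightarrow1$ is immediate. Finally, the procedure used for $2\Rightarrow3$ solves $O(n^2)$ LPs, and it succeeds exactly when the equivalent conditions hold. ∎

Thus a suitable order of the variables can be found greedily once the target inequality is known. Finding a violated inequality is harder.

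**Proposition 2.** *Separation for $K=1$ is NP-complete, even when $Q$ is finite on $C$.*

*Proof.* For a given caterpillar, maximizing $\ell(\hat x)$ over the functions certified by its leaves is a disjunctive cut-generating LP of polynomial size [2]. So the problem is in NP.

For hardness, take a 3-SAT formula with three distinct literals per clause, and replace it by two copies on disjoint variables. Let $\nu$ be the total number of variables. We use one coordinate $x_l$ for each literal $l$, and write $\bar l$ for the negation of $l$. Define $Q$ by the generating set $G$ consisting of $\{\nu\}\times C$, the point $(0,0)$, and the points
$$(1,\ e_l+e_{\bar l}),\qquad(\tfrac12,\ e_l+\tfrac12e_{\bar l}),\qquad(2,\ e_{l_1}+e_{l_2}+e_{l_3})$$
for all literals $l$ and clauses $l_1\vee l_2\vee l_3$. Put $\hat x=\mathbf 1/(\nu+1)$ and $\hat\theta=(\nu-\frac1{13})/(\nu+1)$.

Given a satisfying assignment, let $\ell(x)$ be the sum of $x_l$ over the false literals. Then $\ell(\hat x)>\hat\theta$. The only generators violating $\ell$ are those at $e_l+\frac12e_{\bar l}$ with $l$ false. None of them lies on a leaf of a caterpillar with $v=0$ that lists the true literals first. Hence $\ell\in\mathcal T_1$.

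Conversely, suppose $\ell(x)=c+\sum_la_lx_l$ is in $\mathcal T_1$ and $\ell(\hat x)>\hat\theta$. Then
$$\Delta:=\nu-(\nu+1)\ell(\hat x)=-c+\sum_{\{l,\bar l\}}(1-c-a_l-a_{\bar l})<\tfrac1{13}.$$
By validity, $-c$ and all the summands are nonnegative. Therefore $c\ge-\Delta$ and $a_l+a_{\bar l}\ge1-\Delta$.

Take a caterpillar whose leaves certify $\ell$. Let $l^*$ be its first coordinate with $v_{l^*}=1$, if there is one, and choose a copy of the formula that does not involve $l^*$. For each variable of this copy, let $l$ be the earlier of its two literals in the ordering. The point $e_l+\frac12e_{\bar l}$ lies on the leaf created at $l$ or at $l^*$, whichever comes first. Thus $c+a_l+\frac12a_{\bar l}\le\frac12$, which gives $a_{\bar l}\ge1-4\Delta$. Declare $\bar l$ false.

A clause with three false literals would give $\ell(e_{l_1}+e_{l_2}+e_{l_3})\ge3-13\Delta>2$, contradicting validity. So the formula is satisfiable. ∎

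## 4 Tilting two or more coefficients at a time

A *counter machine* $\mathcal M$ has nonnegative integer counters $c_1,\dots,c_D$ and finitely many states, including an initial state $q_0$ and a different halting state $q_h$. A transition $\pi$ leads from one state to another and adds a vector $\Delta^\pi\in\{0,\pm1\}^D$ to the counters. It may require $c_i=0$ or $c_i\ge1$, and it decreases $c_i$ only if it requires $c_i\ge1$. At most one transition is enabled at any time, and none leaves $q_h$. On input $\kappa$, the machine starts with $c_1=\kappa$ and all other counters zero. There is a fixed machine for which halting on input $\kappa$ is undecidable [16].

**Theorem 3.** *Fix $K\ge2$. Given $\mathcal M$ and $\kappa$, one can construct in polynomial time an extended formulation of a rational polytope $P\subseteq[0,1]^n$, an affine function $\ell^*$, and a point $\hat x\in C$. The dimension $n$ does not depend on $\kappa$,*
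$$\max\{\ell^*(x):x\in P\cap\{0,1\}^n\}=0<\ell^*(\hat x),$$
*and the following hold.*

1. *If $\mathcal M$ halts after $T$ steps, then $\ell^*$ has a $K$-derivation for $P$ whose members are all at most $n(\kappa+T)^2$ on $C$.*
2. *If a $K$-derivation for $P$ of length $N$ ends with a function that is positive at $\hat x$, then $\mathcal M$ halts within $N$ steps.*

The proof stores the configuration of the machine in the coefficients of the current inequality. In §4.1 we replace the machine by a system of real registers that tolerates small errors. In §4.2 we put the rules of that system into a form that a face of the cube can enforce. We build $P$ in §4.3, and show in §4.4 that no derivation can bypass the simulation.

Simulating counter machines by continuous variables is a standard technique for hybrid systems; see [14] for constant-rate systems and [13] for simulations that tolerate perturbations. The construction in §4.1 adapts this technique.

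### 4.1 Register systems

A *register system* has real registers $v_1,\dots,v_m$. For each $j$ it has two finite sets $\mathcal F_j^+$ and $\mathcal F_j^-$ of rational affine functions of $v$, called *guards*, which do not involve $v_j$.

An *$\epsilon$-run* starts at $v=0$ and consists of moves, each changing one register by an arbitrary amount. Register $j$ may be raised only if $f(v)\ge-\epsilon$ for all $f\in\mathcal F_j^+$, and lowered only if $f(v)\ge-\epsilon$ for all $f\in\mathcal F_j^-$. We write guards as linear inequalities, with an equation standing for two inequalities.

**Proposition 4.** *Given $\mathcal M$ and $\kappa$, one can construct in polynomial time a register system, with $m$ independent of $\kappa$, and a rational $\epsilon\in(0,\frac1{10}]$ with the following properties.*

1. *If $\mathcal M$ halts after $T$ steps, there is a $0$-run ending at $\frac18e_m$ along which $0\le v_j\le(\kappa+T)^2$ for all $j$ and $v_m\le\frac18$.*
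2. *If an $\epsilon$-run with $N$ moves ever changes $v_m$, then $\mathcal M$ halts within $N$ steps.*

*Proof.* Form a directed graph whose nodes are the states of $\mathcal M$, its transitions, and one further node $\mathsf{init}$. The arcs are $(\mathsf{init},q_0)$ and, for each transition $\pi$ from $q$ to $q'$, the arcs $(q,\pi)$ and $(\pi,q')$. Let $R$ be the number of nodes and $\epsilon=1/(10R)$.

Each arc $\tau$ has a register $v_\tau$. For a node $r$, let $p_r$ be the sum of the registers on entering arcs minus the sum on leaving arcs, plus $1$ if $r=\mathsf{init}$. Then $\sum_rp_r=1$.

The other registers are the *data registers* $S$, $a_0,\dots,a_D$, $b_0,\dots,b_D$, and $v_m$. We declare $S$ and $a_1$ *free* at $\mathsf{init}$, all $b_i$ free at every state, all $a_i$ free at every transition, and all data registers free at $q_h$. The arcs carry the following tests:

- $(\mathsf{init},q_0)$ tests $a_1=\kappa S$.
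- $(q,\pi)$ tests $b_0=a_0+1$, $\ a_0+1\le S$, and $b_i=a_i+\Delta_i^\pi S$ for $i\ge1$. It also tests $a_i\le0$ if $\pi$ requires $c_i=0$, and $a_i\ge S$ if $\pi$ requires $c_i\ge1$.
- $(\pi,q')$ tests $a_i=b_i$ for $i=0,\dots,D$.

The guards are as follows. A data register may move in either direction if $p_r\le0$ for every node $r$ at which it is not free. The register $v_\tau$ may be raised if the tests of $\tau$ hold and $p_r\le0$ for every node $r$ that is not an end of $\tau$. It may be lowered if $v_m\ge\frac18$. No guard involves its own register.

For part 1, set $S=T$ and $a_1=\kappa T$. Follow the computation through the graph, setting the free registers as the next tests require and raising the register of each traversed arc by $1$. After $t$ machine steps, $a_0=t$ and $a_i=c_iS$ for $i\ge1$. At $q_h$, reset the data to zero, raise $v_m$ to $\frac18$, and then reset the arc registers. The stated bounds hold because $c_i\le\kappa+T$.

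For part 2, consider the run up to the first change of $v_m$. No arc register is lowered during this time, since $\epsilon<\frac18$. We maintain an *active* node $r$ with $p_r>\epsilon$, starting with $\mathsf{init}$. While $r$ is active, a data register can move only if it is free at $r$.

The value $p_r$ can fall to $\epsilon$ or less only when the register of some arc $(r,r')$ is raised. After such a move, every node other than $r'$ has value at most $\epsilon$. Hence $p_{r'}\ge1-R\epsilon>\epsilon$, and we make $r'$ active. The active node therefore follows a walk, and the tests of each traversed arc hold to within $\epsilon$.

We claim that when this walk enters a state after passing $t$ transitions, it has followed the first $t$ steps of $\mathcal M$, and
$$|a_0-t|\le2t\epsilon,\qquad |a_i-c_iS|\le(2t+1)\epsilon\quad(i\ge1).$$
This holds for $t=0$. If the walk continues to a transition $\pi$, then
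$$S\ge a_0+1-\epsilon\ge(t+1)(1-2\epsilon)>(2t+2)\epsilon.$$
Passing the test $a_i\le0$ with $c_i\ge1$, or the test $a_i\ge S$ with $c_i=0$, would imply $S\le(2t+2)\epsilon$. So $\pi$ is enabled and is the next step of $\mathcal M$. The two arcs at $\pi$ add at most $2\epsilon$ to each error, which proves the claim.

The register $v_m$ is free only at $q_h$, so the walk reaches $q_h$. Each machine step uses at least one move. ∎

### 4.2 Splitting registers into cells

A point in the relative interior of a face gives more weight to the fixed coordinates than to the others, measured from the center of the cube. We therefore need rules in which the moving quantity has the largest coefficient. We obtain them by splitting each register into $K+1$ parts that advance in turn.

Add the zero function to every set $\mathcal F_j^\pm$. Put $\beta=\epsilon/(2K+2)$. Choose a rational $\alpha\in(0,\frac12]$ of polynomial size such that, for every guard $f$, all coefficients of $\alpha(f+\beta)$, including the constant term, lie in $[-\frac12,\frac12]$.

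A *cell* is a pair $i=(j,l)\in[m]\times[K+1]$. For a vector $u$ indexed by cells, let
$$v_j(u)=\sum_lu_{jl},\qquad \lambda_{jl}(u)=u_{jl}-\frac1K\sum_{l'\ne l}u_{jl'}.$$
For a cell $i=(j,l)$ and a sign $\pm$, let $W_i^\pm$ contain one pair $(w,\omega)$ for each $f\in\mathcal F_j^\pm$, defined by the identity
$$w^Tu+\omega=\pm\lambda_i(u)-\alpha\bigl(f(v(u))+\beta\bigr).\tag{3}$$
Since $f$ does not involve $v_j$ and $K\ge2$, we have $w_i=\pm1$, while all other entries of $(w,\omega)$ lie in $[-\frac12,\frac12]$.

A *cell run with tolerance $\eta$* starts at $u=0$ and changes one cell per step. After cell $i$ is raised, the new vector must satisfy $w^Tu+\omega\le\eta$ for all $(w,\omega)\in W_i^+$. After it is lowered, the same must hold for $W_i^-$.

**Proposition 5.**

1. *Every $0$-run can be refined to a cell run with tolerance $0$. In it, the cells of a register always differ by at most $\alpha\beta$, and they are equal between the original moves.*
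2. *The image under $u\mapsto v(u)$ of a cell run with tolerance $\alpha\beta$ is an $\epsilon$-run.*

*Proof.* For part 1, carry out a move of register $j$ in rounds. In each round, advance its cells one after another by a common amount of at most $\alpha\beta$. The guards stay nonnegative throughout the move. So after each step $\pm\lambda_i\le\alpha\beta\le\alpha(f+\beta)$, as required.

For part 2, the guard $f=0$ shows that $\pm\lambda_i\le2\alpha\beta$ after a step of cell $i$ in direction $\pm$. We claim that the *spread* of each register, its largest cell minus its smallest, never exceeds $2K\alpha\beta$. Raising cell $i$ can increase the spread only if $i$ ends as the largest cell. In that case the new spread is at most $K\lambda_i\le2K\alpha\beta$. Lowering is symmetric, and the claim follows.

Consequently $|\lambda_i|\le2K\alpha\beta$ at all times. By (3), every guard $f$ of a step satisfies $\alpha(f+\beta)\ge-(2K+1)\alpha\beta$. Hence $f\ge-(2K+2)\beta=-\epsilon$. ∎

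### 4.3 The polytope

For the rest of the proof we rescale each coordinate so that $C=[-1,1]^n$. This does not affect tilting. The variables are a pair $s_i,s_i'$ for each cell $i$, together with $y_1,\dots,y_{8K}$ and $z_1,\dots,z_K$. Let $\bar y$ be the average of the $y$-variables. Write $\langle w,\omega,z\rangle$ for the point with $s_i=s_i'=w_i$ for each cell, all $y$-variables equal to $\omega$, and the given vector $z$. Define
$$\begin{aligned}
V_0&=\{x\in C: s_i+s_i'=0\text{ for all cells }i,\ \bar y=0\},\\
U(\omega)&=\Bigl\{x\in C:\sum_l(s_{jl}+s_{jl}')=0\text{ for all }j<m,\ \bar y=\omega\Bigr\},\qquad V_1=U(-\tfrac14).
\end{aligned}$$
The equations of $V_0$, and likewise those of $V_1$, involve disjoint groups of variables. Each sets the sum of an even number of variables equal to an even integer. So all vertices of $V_0$ and $V_1$ are vertices of $C$.

Let $Z=\{z_1,\dots,z_K\}$ and $I_i=\{s_i,s_i',z_3,\dots,z_K\}$, so that $I_i=\{s_i,s_i'\}$ when $K=2$. To each face $F$ that fixes exactly $K$ variables, we assign a set $A_F$ in its relative interior:

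- A *start face* is a $Z$-face, given by $z=\chi$. It receives $A_F=\{\langle w,0,\chi\rangle:\|w\|_\infty\le\frac12\}$.
- A *move face* is an $I_i$-face with $s_i=s_i'=\pm1$ and $(z_3,\dots,z_K)=\chi$. It receives $A_F=\{\langle w,\omega,(0,0,\chi)\rangle:(w,\omega)\in W_i^\pm\}$.
- Every other such face is *blocked*. It receives a single point of $U(\frac12)$.

To find the point for a blocked face, give the unfixed variables in each equation of $U(\frac12)$ the common value that satisfies it, and set all other unfixed variables to zero. These common values have absolute value at most $K/(K+2)$ for a register and at most $5/7$ for $y$. So the point is in the relative interior of $F$.

Now let
$$P=\operatorname{conv}\Bigl(V_0\cup V_1\cup\bigcup_FA_F\Bigr).$$
For fixed $K$, this polytope has an extended formulation of polynomial size. The set $A_F$ contains no vertex of $C$ and meets no other face that fixes $K$ variables. Hence $\ell$ is valid exactly when $\ell\le0$ on $V_0\cup V_1$. By (2), for valid $\ell$ and any face $F$ fixing $K$ variables,
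$$F\text{ certifies }\ell\iff\ell\le0\text{ on }A_F.\tag{4}$$

We encode a cell vector $u$ by the function
$$\ell_u(x)=\bar y+\sum_iu_i\,\frac{s_i+s_i'}2 .$$
Let $u^*$ equal $1/(8(K+1))$ on the cells of register $m$ and zero elsewhere. With $h=(m,1)$, put
$$\ell^*=\ell_{u^*},\qquad\rho=\alpha\beta/8,\qquad\hat x=\langle\rho e_h,0,0\rangle.$$
Then $\ell^*=0$ on $V_0$, $\ell^*\le-\frac18$ on $V_1$, and $\ell^*(\hat x)>0$. This proves the displayed statement of Theorem 3.

*Proof of Theorem 3, part 1.* Propositions 4 and 5 give a cell run with tolerance $0$ from $0$ to $u^*$, in which all cells stay nonnegative. Let $u$ be any vector in this run.

The function $\ell_u$ vanishes on $V_0$. On $V_1$, register $m$ contributes at most $\frac18$ to $\ell_u$, and any other register with equal cells contributes zero. At most one register $j<m$ has unequal cells, and it contributes at most $K\alpha\beta\le\frac18$. Since $\bar y=-\frac14$ on $V_1$, the function $\ell_u$ is valid.

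Begin the derivation with $\bar y-1$, which is nonpositive on $C$. By (4), all start faces certify $\bar y$, so one $Z$-sparse tilting yields $\bar y$, which encodes $u=0$.

Suppose a step from $u$ to $u'$ moves cell $i$ in direction $\pm$. The only $I_i$-faces on which $\ell_{u'}>\ell_u$ are the move faces with $s_i=s_i'=\pm1$. On their sets $A_F$, the function $\ell_{u'}$ takes the values $w^Tu'+\omega\le0$. So the step is an $I_i$-sparse tilting.

This derives $\ell^*$. All members are at most $1+m(\kappa+T)^2\le n(\kappa+T)^2$ on $C$. ∎

### 4.4 Analysis of an arbitrary derivation

An arbitrary derivation need not consist of functions $\ell_u$. We show that, after its last use of a start face, every departure from a cell run is paid for by a permanent loss in the value at the center of the cube. An inequality that cuts off $\hat x$ can afford only a small total loss.

*Proof of Theorem 3, part 2.* For an affine function $\ell$, let $\delta(\ell)=-\ell(0)$. Let $u_i(\ell)$ be the sum of its coefficients on $s_i$ and $s_i'$, and let $\sigma(\ell)$ be the sum of its coefficients on the $y$-variables.

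*Step 1: two bounds for valid functions.* Let $\ell$ be valid. Since $V_0=-V_0$ and $\ell(x)+\ell(-x)=-2\delta(\ell)$, we have $-2\delta(\ell)\le\ell\le0$ on $V_0$. In particular $\delta(\ell)\ge0$. As $\langle0,0,z\rangle\in V_0$, it follows that
$$\ell(\langle w,\omega,z\rangle)\ge w^Tu(\ell)+\omega\,\sigma(\ell)-2\delta(\ell).\tag{5}$$

Next let $x\in U(\frac12)$ and $\mathbf 1_y=\langle0,1,0\rangle$. Obtain $x'$ from $x$ by setting the $y$-variables to zero. Then
$$x^1=-x'-\tfrac14\mathbf 1_y\in V_1,\qquad x^0=-\tfrac12\bigl(x-x'-\tfrac12\mathbf 1_y\bigr)\in V_0,\qquad x=\tfrac14\mathbf 1_y-x^1-2x^0.$$
The linear part of $\ell$ is at most $\delta(\ell)$ at both $x^0$ and $x^1$. Therefore
$$\ell(x)\ge\tfrac14\sigma(\ell)-4\delta(\ell)\qquad\text{for all }x\in U(\tfrac12).\tag{6}$$

*Step 2: normalization.* Let $\ell_0,\dots,\ell_N$ be a $K$-derivation with $\ell_N(\hat x)>0$. Write $\delta_k,u^k,\sigma_k$ for the parameters of $\ell_k$, and put $\delta=\delta_N$. The assumption says that $\rho u_h^N>\delta$. Validity at $\langle e_h,-\frac14,0\rangle\in V_1$ gives $u_h^N\le\delta+\sigma_N/4$. Hence $(1-\rho)\delta<\rho\sigma_N/4$, and so $\sigma_N>0$. After scaling the derivation, we may assume
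$$\sigma_N=1,\qquad0\le\delta<\rho<\tfrac1{17}.$$

*Step 3: blocked faces cannot be used.* Call step $k$ a *start* if it uses $I=Z$ and $\ell_k>\ell_{k-1}$ on some $Z$-face. Let $r$ be the index of the last start, or $r=0$ if there is none. We prove by backward induction that
$$|\sigma_k-1|\le\delta-\delta_k\qquad(r\le k\le N).\tag{7}$$
This is clear for $k=N$. Whenever (7) holds, we have $\delta_k\le\delta$ and $\sigma_k\ge1-\delta$. By (6), $\ell_k$ is then positive on $U(\frac12)$, so no blocked face certifies it.

Assume (7) for some $k>r$. Let step $k$ use the set $I$, and put $d=\ell_k-\ell_{k-1}$ and $\gamma_k=-d(0)=\delta_k-\delta_{k-1}$. There are two cases.

- *$I$ is none of the sets $I_i$.* Either all $I$-faces are blocked, or $I=Z$ and the step is not a start. In both situations $d\le0$ on $C$. The absolute values of the coefficients of $d$ therefore sum to at most $\gamma_k$, so $\|u^k-u^{k-1}\|_1+|\sigma_k-\sigma_{k-1}|\le\gamma_k$.
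- *$I=I_i$.* The $I$-faces with $s_i=-s_i'$ are blocked, and their convex hull contains the origin. Hence $\gamma_k\ge0$. Among the entries of $(u,\sigma)$, only $u_i$ changes.

In both cases $|\sigma_k-\sigma_{k-1}|\le\gamma_k$, which gives (7) for $k-1$. We also obtain
$$\gamma_k\ge0\quad(k>r),\qquad\sum_{k>r}\gamma_k=\delta-\delta_r\le\delta.\tag{8}$$

The function $\ell_r$ is positive at the points assigned to blocked faces, and these points belong to $P$. So $r\ge1$, and some start face certifies $\ell_r$. By (4) and (5),
$$\|u^r\|_1\le4\delta.\tag{9}$$

*Step 4: extracting a cell run.* Call a step $k>r$ *major* if $\|u^k-u^{k-1}\|_1>\gamma_k$. By Step 3, such a step uses some $I_i$ and changes only the entry $u_i$ of $u$, say in direction $\pm$. Its difference $d=\ell_k-\ell_{k-1}$ satisfies
$$d(\langle\pm e_i,0,0\rangle)=|u_i^k-u_i^{k-1}|-\gamma_k>0.$$
This point is in the convex hull of the move faces with $s_i=s_i'=\pm1$. Hence $d>0$ on one of those faces, and that face certifies $\ell_k$. By (4) and (5),
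$$w^Tu^k+\omega\sigma_k\le2\delta\qquad\text{for all }(w,\omega)\in W_i^\pm.\tag{10}$$

Let $\bar u^k$ be the sum of the increments of $u$ over the major steps up to $k$. By (8) and (9), $\|\bar u^k-u^k\|_1\le5\delta$. All entries of $(w,\omega)$ lie in $[-1,1]$, so (7) and (10) show that after each major step
$$w^T\bar u^k+\omega\le8\delta<\alpha\beta\qquad\text{for all }(w,\omega)\in W_i^\pm.$$
The major steps thus form a cell run with tolerance $\alpha\beta$. It changes a cell of register $m$, because
$$\bar u_h^N\ge u_h^N-5\delta>\delta/\rho-5\delta\ge0.$$
By Propositions 5 and 4, $\mathcal M$ halts within $N$ steps. ∎

### 4.5 Consequences

We return to $C=[0,1]^n$. To transfer Theorem 3 to finite functions, define $Q_P$ by the generating set $G=(\{0\}\times P)\cup(\{1\}\times C)$. Then $0\le Q_P\le1$ on $C$. By (2), a face certifies $\ell$ for $Q_P$ exactly when it certifies $\ell$ for $P$ and $\ell\le1$ on it.

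Every derivation for $Q_P$ is therefore a derivation for $P$. Conversely, a derivation for $P$ becomes one for $Q_P$ once it is scaled to be at most $1$ on $C$. So for $Q_P$,
$$\begin{aligned}
g_K(\hat x)&=0&&\text{if }\mathcal M\text{ does not halt},\\
g_K(\hat x)&\ge\frac{\ell^*(\hat x)}{n(\kappa+T)^2}&&\text{if }\mathcal M\text{ halts after }T\text{ steps}.
\end{aligned}\tag{11}$$

**Corollary 6.** *For every $K\ge2$ there is a fixed $n$ such that the following hold for rational polytopes $P\subseteq[0,1]^n$ given by linear inequalities.*

1. *It is undecidable whether a given valid inequality belongs to $\mathcal T_K$.*
2. *It is undecidable whether a given point is cut off by some member of $\mathcal T_K$.*
3. *When the point can be cut off, no computable function of the input size bounds the number of tiltings needed.*
4. *No algorithm computes the maximum of a given linear function over the $K$-tilting closure to within additive error $1$.*

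*Statements 2 and 3 also hold for epigraphs of functions $Q$ that are finite on $C$.*

*Proof.* Apply Theorem 3 to a fixed machine with an undecidable halting problem, and project the extended formulation of $P$. If the machine halts, then $\ell^*\in\mathcal T_K$ and $\ell^*$ cuts off $\hat x$. Otherwise $\hat x$ lies in the closure. This proves statements 1 and 2.

By Theorem 3, a bound as in statement 3 would give a computable bound on halting times, which is impossible. For statement 4, the maximum of $3\ell^*/\ell^*(\hat x)$ over the closure is $0$ if the machine halts and at least $3$ otherwise. For finite functions, use $Q_P$, the point $(0,\hat x)$, and (11). ∎

## 5 Approximating the bound for a finite function

Suppose now that $Q$ is finite on $C$, as it is for a two-stage problem with complete recourse. The gap in (11) shrinks as the halting time grows. We show that this is unavoidable, because every derivation can be approximated by one on a finite grid. The first step of the proof is a version of standard coefficient reduction [18].

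**Theorem 7.** *Suppose $|Q(x)-Q(x')|\le L\|x-x'\|_1$ on $C$. For every $\ell\in\mathcal T_K$ and $\varepsilon>0$, some $\tilde\ell$ with $\tilde\ell\ge\ell-\varepsilon$ on $C$ has a $K$-derivation of length at most*
$$\bigl(c_K\,n^{K+2}(1+L/\varepsilon)\bigr)^{n+1},$$
*where $c_K$ depends only on $K$.*

*Proof.* Let $\ell_0,\dots,\ell_N=\ell$ be a $K$-derivation, and put $M=nL\ge\max Q-\min Q$.

*Step 1: bounding the coefficients.* For an affine function $f$ with coefficients $a_i$, define
$$f^\circ(x)=f(x)+\sum_i\phi(a_i,x_i),\qquad\phi(a,\xi)=(a-M)^+(1-\xi)+(-a-M)^+\xi .$$
This truncates the coefficients to $[-M,M]$. Moreover, $f^\circ\ge f$ on $C$, and the two functions have the same maximum there.

We claim that a face $F$ certifies $f^\circ$ in each of the following situations, provided $f$ is valid.

- *$F$ fixes some $x_i=\chi_i$ with $\phi(a_i,\chi_i)>0$.* Then $f^\circ\le\max_Cf-M\le\max Q-M\le Q$ on $F$.
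- *$F$ fixes no such coordinate and certifies $f$.* Given $x\in F$, move each coordinate with $|a_i|>M$ to the endpoint at which $\phi(a_i,\cdot)$ vanishes. The resulting point $x^*$ lies in $F$, and $f^\circ(x)=f(x^*)-M\|x-x^*\|_1\le Q(x)$.

Taking $F=C$ shows that $\ell_0^\circ\le Q$. Now consider an $I$-face in step $k$ that does not certify $\ell_k^\circ$. By the claim, it does not certify $\ell_k$, and the terms $\phi$ of $\ell_k^\circ$ with $i\in I$ vanish on it. The terms with $i\notin I$ are the same for $\ell_k^\circ$ and $\ell_{k-1}^\circ$. Since $\ell_k\le\ell_{k-1}$ on this face, also $\ell_k^\circ\le\ell_{k-1}^\circ$ there. So we may replace every $\ell_k$ by $\ell_k^\circ$.

Next, restart the sequence at its last member that is at most $Q$ on $C$. Raise the constant term of that member until it touches $Q$. The result is still a derivation, which we again denote by $\ell_0,\dots,\ell_N$, and $\ell_N\ge\ell$. Each member now has its maximum in $[\min Q,\max Q]$, so all its values on $C$ lie in $[\min Q-nM,\max Q]$.

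*Step 2: rounding.* For each $I$ with $|I|=K$ and each $B\subseteq\{0,1\}^I$, the affine functions of $x_I$ that are nonpositive on $B$ form a rational polyhedral cone. Choose finitely many integer generators for each cone, in the same way for every $I$. Let $\mathcal D$ be the set of all these generators. Then
$$\Gamma:=\sum_{d\in\mathcal D}\max_C|d|=O(n^K),$$
with a constant depending only on $K$.

For step $k$, let $B$ index the $I$-faces on which $\ell_k\le\ell_{k-1}$. Write $\ell_k-\ell_{k-1}$ as a nonnegative combination of the generators of that cone. Summing over steps gives
$$\ell_k=\ell_0+\sum_{d\in\mathcal D}\mu_{d,k}\,d,$$
where $\mu_{d,0}=0$ and $\mu_{d,k}$ is nondecreasing in $k$. We round these cumulative multipliers, so that the error does not grow with $N$. Put $\zeta=\varepsilon/(2\Gamma+n+1)$. Let $\lfloor\cdot\rfloor_\zeta$ denote rounding down to a multiple of $\zeta$, applied to an affine function coefficient by coefficient. Define
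$$\tilde\ell_k=\lfloor\ell_0\rfloor_\zeta-\Gamma\zeta+\sum_{d\in\mathcal D}\lfloor\mu_{d,k}\rfloor_\zeta\,d.$$
Then $\ell_k-\varepsilon\le\tilde\ell_k\le\ell_k$ on $C$.

The difference $\tilde\ell_k-\tilde\ell_{k-1}$ lies in the cone chosen for step $k$. So any $I$-face on which it is positive certifies $\ell_k$, and hence also $\tilde\ell_k$. Thus $\tilde\ell_0,\dots,\tilde\ell_N$ is a $K$-derivation.

Each $\tilde\ell_k$ is determined by its values at $0,e_1,\dots,e_n$. These values are multiples of $\zeta$ in an interval of length at most $(n+1)M+\varepsilon$. Removing the cycles between repeated members gives the stated bound. ∎

**Corollary 8.** *Fix $K\ge2$. Given a function $Q$ that is finite on $C$, a rational point $(\hat\theta,\hat x)$ with $\hat x\in C$, and a rational $\varepsilon>0$ encoded in binary, it is PSPACE-complete to distinguish $g_K(\hat x)\ge\hat\theta+\varepsilon$ from $g_K(\hat x)\le\hat\theta$.*

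*Proof.* Standard bounds on basic dual solutions give a Lipschitz constant for $Q$, and a bound on $|Q|$, with polynomially many bits. Suppose $g_K(\hat x)\ge\hat\theta+\varepsilon$, and apply the proof of Theorem 7 with accuracy $\varepsilon/3$. It yields a derivation that cuts off $(\hat\theta,\hat x)$ and whose members each have polynomial encoding length. If $g_K(\hat x)\le\hat\theta$, no derivation cuts off this point.

A nondeterministic algorithm can guess the members one at a time, store only two of them, and check each step with $2^K$ LPs. Nondeterministic and deterministic polynomial space coincide [19], so the problem is in PSPACE.

For hardness, take a deterministic Turing machine with a polynomial space bound and a binary tape, together with an input. Represent each tape cell by a counter with value $0$ or $1$, and store the head position in the state. This gives, in polynomial time, a counter machine that halts on $\kappa=0$ exactly when the Turing machine accepts. If it halts, it does so within $T^*$ steps, where the number $T^*$ of its configurations has polynomially many bits. Apply (11) with $\hat\theta=0$ and $\varepsilon=\ell^*(\hat x)/(n(T^*)^2)$. ∎

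*Remark 2.* Apply the same construction to a machine that counts to $2^D$ in binary. The instance has size polynomial in $D$, and the point $(0,\hat x)$ can be cut off with violation at least $2^{-\mathrm{poly}(D)}$. Yet every derivation that cuts it off has length at least $2^D$. So the bound in Theorem 7 cannot be replaced by a polynomial in the input size and $\log(1/\varepsilon)$.

## 6 Conclusion

The behavior of iterated sparse tilting changes sharply between one and two coefficients per step. With one coefficient, it is equivalent to branching along a caterpillar. With two, the current inequality can store the configuration of an arbitrary computation. No algorithm for choosing the supports and the tiltings can then be guaranteed both to terminate and to find a violated inequality whenever one is derivable. For finite $Q$, such a guarantee becomes possible if violations below a prescribed tolerance may be missed.

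Our hard instances are artificial, and our derivations may use any tilting allowed in [6]. We leave open what happens when each step must maximize the violation at a fixed point, and whether $\mathcal T_2$ has a simple description for structured relaxations such as the fractional stable set polytope.

## References

1. Andersen, K., Pochet, Y.: Coefficient strengthening: a tool for reformulating mixed-integer programs. Math. Program. 122, 121–154 (2010)
2. Balas, E.: Disjunctive programming: properties of the convex hull of feasible points. Discrete Appl. Math. 89, 3–44 (1998)
3. Balas, E., Ceria, S., Cornuéjols, G.: A lift-and-project cutting plane algorithm for mixed 0–1 programs. Math. Program. 58, 295–324 (1993)
4. Caprara, A., Letchford, A.N.: On the separation of split cuts and related inequalities. Math. Program. 94, 279–294 (2003)
5. Chen, R., Günlük, O., Lodi, A.: Recovering Dantzig–Wolfe bounds by cutting planes. arXiv:2301.13149 (2023)
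6. Chen, R., Luedtke, J.: Sparse multi-term disjunctive cuts for the epigraph of a function of binary variables. arXiv:2111.07855 (2021)
7. Chvátal, V., Cook, W., Espinoza, D.: Local cuts for mixed-integer programming. Math. Program. Comput. 5, 171–200 (2013)
8. Cornuéjols, G., Dubey, Y.: Branch-and-bound versus lift-and-project relaxations in combinatorial optimization. arXiv:2311.00185 (2023)
9. Dey, S.S., Richard, J.-P.P.: Linear-programming-based lifting and its application to primal cutting-plane algorithms. INFORMS J. Comput. 21, 137–150 (2009)
10. Eisenbrand, F.: On the membership problem for the elementary closure of a polyhedron. Combinatorica 19, 297–300 (1999)
11. Espinoza, D., Fukasawa, R., Goycoolea, M.: Lifting, tilting and fractional programming revisited. Oper. Res. Lett. 38, 559–563 (2010)
12. Galesi, N., Pudlák, P., Thapen, N.: The space complexity of cutting planes refutations. In: Conference on Computational Complexity (2015)
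13. Henzinger, T.A., Raskin, J.-F.: Robust undecidability of timed and hybrid systems. In: HSCC 2000. LNCS, vol. 1790, pp. 145–159. Springer (2000)
14. Krishna, S.N., Kumar, A., Somenzi, F., Touri, B., Trivedi, A.: The reach-avoid problem for constant-rate multi-mode systems. arXiv:1707.04151 (2017)
15. Laurent, M.: A comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre relaxations for 0–1 programming. Math. Oper. Res. 28, 470–496 (2003)
16. Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
17. Padberg, M.W.: On the facial structure of set packing polyhedra. Math. Program. 5, 199–215 (1973)
18. Savelsbergh, M.W.P.: Preprocessing and probing techniques for mixed integer programming problems. ORSA J. Comput. 6, 445–454 (1994)
19. Savitch, W.J.: Relationships between nondeterministic and deterministic tape complexities. J. Comput. Syst. Sci. 4, 177–192 (1970)
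20. Vasquez, S., Lozano, L., van Hoeve, W.-J.: Network flow-based cuts for binary bilevel programs. arXiv:2610.39261 (2026)
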